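# A Short Proof of Asymptotic Normality for the Local Smoothed Least Median of Squares Estimator under a Lindeberg Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zinde-Walsh (2002) stated a Gaussian limit for a local solution of the smoothed least median of squares equations in regression with i.i.d. symmetric errors and predictable regressors. As printed, the statement is false for every bandwidth $n^{-\alpha}$, $0<\alpha<\frac12$, that it allows. We prove its conclusion, with the same normalization and variance, after strengthening the condition on leverages to a Lindeberg condition. For stationary ergodic regressors with a finite nonsingular second moment matrix the new condition is just $\alpha<\frac13$, and this range cannot be enlarged even in the location model. The proof rests on one quadratic expansion and uses no second derivatives of the sample criterion.

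## 1 Introduction

When a large part of a sample may be contaminated, the least median of squares (LMS) estimator of Rousseeuw (1984) is a natural choice: it fits the narrowest band that contains half of the observations. Its robustness comes at the price of cube root convergence to a non-Gaussian limit, as shown by Kim and Pollard (1990) for independent data and by Seo and Otsu (2018) for stationary mixing data. Horowitz (1992) had overcome the same drawback of the maximum score estimator by smoothing. Zinde-Walsh (2002), henceforth ZW, introduced a smoothed LMS estimator. Her main result, Theorem 2, gives its Gaussian limit under the time series conditions that Pollard (1991) used for least absolute deviations.

That theorem cannot be proved as printed. With bandwidth $n^{-\alpha}$, $\frac13\le\alpha<\frac12$, the local estimator of a normal mean does not have the stated limit. For $\alpha<\frac13$ there is a design satisfying all of ZW's conditions for which no sequence of solutions has that limit. We prove both facts. Our positive result is therefore a corrected theorem, in which the condition on leverages is strengthened to a Lindeberg condition. We need no stationarity, no mixing and no moments of the errors. As in ZW, the result concerns a solution in a shrinking neighbourhood of the true parameter.

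The only earlier argument we know is ZW's. It passes through six limit statements for the criterion and its first and second derivatives, the implicit function theorem, and a topological argument for the existence of a root. Here we write the criterion as a smoothed count of the observations in a band and show that this count is asymptotically a concave quadratic in the coefficients. That one expansion locates the width of the band, produces the root and gives its distribution.

The devices we combine are known. Passing from the narrowest band to the fullest band of a given width is how Kim and Pollard (1990) treat LMS. Obtaining the limit from a quadratic approximation with predictable regressors follows Pollard (1991), although his convexity argument is not available here. Bounding the supremum of a martingale by Sobolev embedding and a moment inequality is standard in inference for stochastic processes; see Yoshida (2021, Remark 2.2). The dependence of the limit on the amount of smoothing has been studied for related estimators by Pollard (1993) and by Jun, Pinkse and Wan (2009).

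Section 2 states the main theorem. Section 3 gives the joint limit for several smoothing functions and the counterexamples, and Section 4 concludes. Appendix A records elementary properties of the criterion, Appendix B proves the limit theorems, and Appendix C verifies the counterexamples.

## 2 The smoothed estimator and its limit distribution

Let $y_i=X_i\beta_0+u_i$, $i=1,\dots,n$, where $X_i$ is a row vector of length $k$. For $a\ge0$ put
$$
F_n(\beta,a)=\sum_{i}\int \operatorname{sgn}\big((y_i-X_i\beta-v)^2-a^2\big)\,\psi(v/b)\,dv .
$$
The smoothed LMS equations are
$$
F_n(\beta,a)=0,\qquad \frac{\partial F_n}{\partial\beta}(\beta,a)=0. \tag{1}
$$

**Assumption 1.** *The function $\psi\not\equiv0$ is non-negative, even, continuously differentiable and zero outside $[-1,1]$. The bandwidth $b=b_n>0$ is non-random and tends to zero.*

**Assumption 2.** *There are increasing $\sigma$-fields $\mathcal F_i$ and symmetric positive definite, possibly random, matrices $V_n$ such that, with $z_i=V_n^{-1}X_i'$:*

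*(a) the $u_i$ are i.i.d. with a bounded even density $f$, which is continuously differentiable near the upper quartile $a_0$ and has $f'(a_0)<0$;*

*(b) $z_i$ is $\mathcal F_{i-1}$-measurable, and $u_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$;*

*(c) $\max_{i\le n}|z_i|\to_p0$;*

*(d) $\sum_{i\le n}z_iz_i'\to_pI_k$.*

These are ZW's conditions with two tacit requirements written out. Her variance formula divides by $f'(a_0)$, and her martingale arguments need $u_i$ to be adapted. She also takes $f$ strictly decreasing on $[0,\infty)$ and $b=n^{-\alpha}$, $0<\alpha<\frac12$, which we do not need. Note that (a) implies $a_0>0$ and $f(a_0)>0$.

Condition (c) is equivalent to $\sum|z_i|^2\,1\{|z_i|>\varepsilon\}\to_p0$ for all $\varepsilon>0$. The correction makes the threshold depend on the bandwidth.

**Assumption 3.** *For every $\varepsilon>0$, $\ \sum_{i\le n}|z_i|^2\,1\{|z_i|>\varepsilon b^{3/2}\}\to_p0$.*

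Define the local parameter
$$
t=b^{1/2}V_n(\beta-\beta_0).
$$
A *local estimator of radius $R$* is a measurable pair $(\tilde\beta,\tilde a)$ that minimizes $a\ge0$ subject to $F_n(\beta,a)=0$ and $|t|\le R$. We write $\tilde t$ for its local parameter. A statement holds *for $R_n\to\infty$ slowly enough* if there is a non-random $R_n^*\to\infty$ such that it holds for every non-random $R_n\to\infty$ with $R_n\le R_n^*$.

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) For $R_n\to\infty$ slowly enough, any local estimator of radius $R_n$ solves (1) with probability tending to one, has $\tilde a-a_0=o_p(b)$, and satisfies*
$$
b^{1/2}V_n(\tilde\beta-\beta_0)\Rightarrow N(0,\sigma^2I_k),\qquad
\sigma^2=\frac{f(a_0)\int\psi^2}{2\big(f'(a_0)\int\psi\big)^2}. \tag{2}
$$

*(b) If also $\sum|z_i|^4=o_p(b^3)$ and $\max|z_i|=o_p(b)$, then (2) holds for every sequence that solves (1) with probability tending to one and has local parameter $O_p(1)$.*

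Proof. See Appendix B.

Assumptions 2(d) and 3 give $k+o_p(1)=\sum|z_i|^2\le\varepsilon^2nb^3+o_p(1)$ for every $\varepsilon>0$. They therefore force
$$
nb^3\to\infty. \tag{3}
$$

In the usual models Assumption 3 asks for nothing more. Let $X_i$ be stationary and ergodic with $EX_1'X_1$ finite and nonsingular, and take $V_n=(nEX_1'X_1)^{1/2}$. The sum in Assumption 3 then has mean at most $C\,E\big[|X_1|^2 1\{|X_1|>c\varepsilon(nb^3)^{1/2}\}\big]$, which tends to zero under (3). This covers stationary autoregressions with finite variance.

If moreover $E|X_1|^6<\infty$, then $\sum|z_i|^4=O_p(n^{-1})$ and $\max|z_i|=O_p(n^{-1/3})$, so part (b) applies as well. For polynomial trends $\max|z_i|=O(n^{-1/2})$, and (3) suffices for both parts.

## 3 Several smoothing functions combined, and failure without Assumption 3

The same proof gives the joint limit stated in ZW's Theorem 3.

**Theorem 2.** *Let Assumptions 1–3 hold for $\psi_1,\dots,\psi_l$ with a common bandwidth. Let $\tilde t_1,\dots,\tilde t_l$ be the local parameters of corresponding estimators covered by Theorem 1. They are jointly asymptotically normal with mean zero, and the $(j,m)$ block of the limiting covariance matrix is*
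$$
\frac{f(a_0)}{2f'(a_0)^2}\,\frac{\int\psi_j\psi_m}{\int\psi_j\int\psi_m}\,I_k .
$$

Proof. See Appendix B.

The next result shows that the restriction (3) is needed, and that adding (3) alone to ZW's conditions is not enough. Both examples satisfy every hypothesis of her Theorem 2.

**Theorem 3.** *Let $k=1$, let the errors be i.i.d. standard normal, and let Assumption 1 hold with $b=n^{-\alpha}$. Take $V_n^2=\sum_{i\le n}X_i^2$.*

*(a) Let $\frac13\le\alpha<\frac12$ and $X_i\equiv1$. For $R_n\to\infty$ slowly enough, any local estimator of radius $R_n$ solves (1) with probability tending to one, and for some $c,C>0$*
$$
\limsup_n P(|\tilde t|>r)\le Ce^{-cr^3},\qquad r=1,2,\dots
$$
*Thus $\tilde t=O_p(1)$, but (2) fails.*

*(b) Let $0<\alpha<\frac13$. There is a non-random sequence $X_i$ satisfying Assumption 2 for which no sequence that solves (1) with probability tending to one satisfies (2).*

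Proof. See Appendix C.

ZW derives (2) through a set of high-level conditions, her Assumption 3. These do not hold even when (2) does. For $X_i\equiv1$, her condition 3(d) requires
$$
b^{-1/2}V_n^{-1}\frac{\partial^2F_n}{\partial\beta\,\partial a}(\beta_0,a_0)
=\frac2b\cdot\frac1{\sqrt{nb}}\sum_i\Big[\psi'\Big(\frac{u_i-a_0}b\Big)+\psi'\Big(\frac{u_i+a_0}b\Big)\Big]
$$
to be $o_p(1)$. The summands are bounded and odd in $u_i$, so the normalized sum tends in law to $N(0,2f(a_0)\int\psi'^2)$. The expression is thus of order $1/b$. For this reason we prove (2) directly.

## 4 Conclusions

Under Assumptions 1–3 the existence and Gaussian limit of a local smoothed LMS solution, for one smoothing function or several, follow from a single expansion of a smoothed count. For standard stationary and trending designs this covers all bandwidths $n^{-\alpha}$ with $0<\alpha<\frac13$, and the bound $\frac13$ is sharp.

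We do not claim that Assumption 3 is necessary for each individual design. Nor do we address the global minimizer of $a$, or ZW's results on the unsmoothed estimator and the breakdown point.

## Appendix A. The function $F_n$ as a smoothed count

Rescaling $\psi$ changes neither (1) nor (2), so let $\int\psi=1$. Let $W$ have density $\psi$ and distribution function $\Psi$, and be independent of the data. Let $G$ be the distribution function of an error $u$, and put $\kappa=-f'(a_0)>0$. Define
$$
g(r,a)=b\,P(|r-bW|\le a)=b\Big[\Psi\Big(\frac{r+a}b\Big)-\Psi\Big(\frac{r-a}b\Big)\Big].
$$
As $a$ goes from $0$ to $\infty$, $g$ rises continuously and monotonically from $0$ to $b$.

With $x_i=b^{-1/2}z_i$ the residuals are $u_i-x_i't$, and
$$
F_n=nb-2Q,\qquad Q(t,a)=\sum_i g(u_i-x_i't,a).
$$
So (1) reads $Q=nb/2$, $\nabla_tQ=0$.

The set $\{(t,a):|t|\le R,\ a\ge 0,\ Q=nb/2\}$ is closed and non-empty, so $a$ attains its minimum on it. A minimizer $(\tilde t,\tilde a)$ satisfies
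$$
Q(t,\tilde a)\le nb/2=Q(\tilde t,\tilde a)\qquad\text{for all }|t|\le R, \tag{A1}
$$
since otherwise $Q(t,a)=nb/2$ for some $a<\tilde a$.

The derivatives of $g$ are given by
$$
h:=-\frac{\partial g}{\partial r}=\psi\Big(\frac{r-a}b\Big)-\psi\Big(\frac{r+a}b\Big),\qquad
g_a:=\frac{\partial g}{\partial a}=\psi\Big(\frac{r-a}b\Big)+\psi\Big(\frac{r+a}b\Big). \tag{A2}
$$
Both are bounded by a constant $C$, are Lipschitz in $(r,a)$ with constant $C/b$, and vanish unless $r$ is within $b$ of $\pm a$.

By the symmetry of $u$ and $W$,
$$
Eg(u-d,a)=b\,E\big[G(a+bW+d)+G(a+bW-d)-1\big],
$$
and $Eh(u-d,a)$ is the derivative of this in $d$. Since $G$ is twice continuously differentiable near $a_0$, Taylor's theorem gives, as $b,d\to0$ and uniformly in $|a-a_0|\le b$,
$$
Eg(u,a)=b\big[\tfrac12+2f(a_0)(a-a_0)+O(b^2)\big], \tag{A3}
$$
$$
Eg(u-d,a)-Eg(u,a)=-(\kappa+o(1))\,bd^2, \tag{A4}
$$
$$
Eh(u-d,a)=-(2\kappa+o(1))\,bd. \tag{A5}
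$$
In particular $Eh(u,a_0)=0$.

## Appendix B. Proofs of the limit theorems

Write $E_{i-1}$ and $P_{i-1}$ for conditioning on $\mathcal F_{i-1}$. For a function of $(z_i,u_i)$ this means integrating out $u_i$. Constants $C$ do not depend on $n$ or $i$, and $n$ is taken large. We use three textbook results.

* *Morrey's inequality.* If $\Theta\subset\mathbb R^q$ is compact and convex with non-empty interior and $p>q$, then every $C^1$ function $M$ satisfies $\sup_{\theta,\theta'\in\Theta}|M(\theta)-M(\theta')|^p\le C_{\Theta,p}\int_\Theta|\nabla M|^p$ (Gilbarg and Trudinger, 1983, Lemma 7.16, with Hölder's inequality).
* *Rosenthal's inequality.* For martingale differences $D_i$ and $p\ge2$, $E|\sum D_i|^p\le C_p\{E(\sum E_{i-1}D_i^2)^{p/2}+\sum E|D_i|^p\}$ (Hall and Heyde, 1980, Theorem 2.12).
* *The martingale central limit theorem.* If the terms of a martingale difference array are bounded by constants tending to zero, and the sum of their conditional covariances tends in probability to a constant matrix $\Sigma$, then the row sums tend in law to $N(0,\Sigma)$ (Hall and Heyde, 1980, Corollary 3.1, with the Cramér–Wold device).

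**Lemma.** *Let $\Theta\ni0$ be as above. Let $\xi_i(\theta)=\phi_n(\theta,z_i,u_i)$ be real, measurable and $C^1$ in $\theta$, with $\xi_i(0)=0$. Suppose that for every $\theta$*
$$
|\nabla\xi_i(\theta)|\le m_i\ \text{ for all values of }u_i,\qquad P_{i-1}(\nabla\xi_i(\theta)\ne0)\le Cb,
$$
*where $m_i$ is $\mathcal F_{i-1}$-measurable, $\max m_i\to_p0$ and $b\sum m_i^2\to_p0$. Then $M=\sum(\xi_i-E_{i-1}\xi_i)$ satisfies $\sup_\Theta|M|\to_p0$.*

Proof. Choose $\varepsilon_n\to0$ with $P(b\sum m_i^2>\varepsilon_n)\to0$. Multiply $\xi_i$ by the $\mathcal F_{i-1}$-measurable indicator of $\{m_i\le1,\ b\sum_{j\le i}m_j^2\le\varepsilon_n\}$. With probability tending to one this leaves $M$ unchanged.

We may differentiate under $E_{i-1}$ by dominated convergence. Each coordinate of $\nabla M(\theta)$ is now a sum of martingale differences bounded by $2$, whose conditional variances total at most $C\varepsilon_n$. With $p=q+1$, the two inequalities give
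$$
E\sup_\Theta|M|^p\le C\int_\Theta E|\nabla M(\theta)|^p\,d\theta\le C(\varepsilon_n^{p/2}+\varepsilon_n)\to0.\qquad\blacksquare
$$

**Proof of Theorem 1(a).** Put $\lambda_n=b\sum|x_i|^2\min(1,|x_i|/b)$. This is at most $\varepsilon\sum|z_i|^2$ plus the sum in Assumption 3, so $\lambda_n\to_p0$. Choose a non-random $\delta=\delta_n\to0$ with $\delta\ge b^{1/2}$ and $\lambda_n/\delta^2\to_p0$, and set
$$
w_i=x_i1\{|x_i|\le\delta\},\qquad Z_n=\sum_i w_i\,h(u_i,a_0).
$$
Since $\delta\ge b$, we have $b\sum_{|x_i|>\delta}|x_i|^2\le\lambda_n$. Hence $b\sum w_iw_i'\to_pI_k$. Also, because $0\le g\le b$, replacing every $x_i$ by $w_i$ changes $Q$ uniformly by at most
$$
b\,\#\{i:|x_i|>\delta\}\le\lambda_n/\delta^2=o_p(1).
$$

The terms of $Z_n$ are martingale differences bounded by $C\delta$, and $Eh(u,a_0)^2=2b\int\psi(v)^2f(a_0+bv)\,dv$ once $b<a_0$. Therefore
$$
Z_n\Rightarrow N\Big(0,\ 2f(a_0)\int\psi^2\cdot I_k\Big). \tag{B1}
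$$

*(i) The expansion.* We claim that for fixed $R$, uniformly in $|t|\le R$ and $|a-a_0|\le\delta b$,
$$
Q(t,a)-Q(0,a)=t'Z_n-\kappa|t|^2+o_p(1). \tag{B2}
$$
Write $a=a_0+\delta bs$ and $\theta=(t,s)\in\Theta=\{|t|\le R,\ |s|\le1\}$. Let
$$
\xi_i(\theta)=g(u_i-w_i't,a)-g(u_i,a)-w_i't\,h(u_i,a_0).
$$
Then $Q(t,a)-Q(0,a)-t'Z_n=\sum\xi_i+o_p(1)$ uniformly. By (A4), also uniformly,
$$
\sum E_{i-1}\xi_i=-(\kappa+o(1))\,b\sum(w_i't)^2=-\kappa|t|^2+o_p(1).
$$

It remains to check the conditions of the Lemma. We have $\xi_i(0)=0$ and
$$
\nabla_t\xi_i=w_i\big[h(u_i-w_i't,a)-h(u_i,a_0)\big],\qquad
\partial_s\xi_i=\delta b\big[g_a(u_i-w_i't,a)-g_a(u_i,a)\big].
$$
By (A2) these vanish unless $u_i$ is within $2b$ of one of the four points $\pm a_0$, $w_i't\pm a_0$. As $f$ is bounded, that event has conditional probability at most $Cb$. Again by (A2),
$$
|\nabla\xi_i|\le m_i:=C|w_i|\big(\delta+\min(1,|w_i|/b)\big).
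$$
Here $\max m_i\le C\delta$ and $b\sum m_i^2\le C(\delta^2\sum|z_i|^2+\lambda_n)\to_p0$. The Lemma gives (B2).

*(ii) The width.* $Q(0,a)$ is a sum of $n$ i.i.d. terms with values in $[0,b]$. By (A3), Chebyshev's inequality and (B2), uniformly in $|t|\le R$,
$$
Q(t,a_0\pm\delta b)-nb/2=\pm2f(a_0)\,nb^2\delta+O(nb^3)+O_p(b\sqrt n)+O_p(1). \tag{B3}
$$
The first term dominates, since $\delta\ge b^{1/2}$ and $nb^3\to\infty$. As $Q$ is monotone in $a$, with probability tending to one
$$
\text{every }(t,a)\text{ with }|t|\le R\text{ and }Q(t,a)=nb/2\text{ has }|a-a_0|<\delta b. \tag{B4}
$$

*(iii) The estimator.* Statements (B2) and (B4) hold for each fixed $R$. By a diagonal argument they hold for $R=R_n\to\infty$ slowly enough. In particular $\tilde a-a_0=o_p(b)$.

The quadratic in (B2) equals $\kappa|t^*|^2-\kappa|t-t^*|^2$, where $t^*=Z_n/(2\kappa)=O_p(1)$. With probability tending to one $|t^*|\le R_n$, and then (A1) gives
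$$
0\le Q(\tilde t,\tilde a)-Q(t^*,\tilde a)=-\kappa|\tilde t-t^*|^2+o_p(1).
$$
Thus
$$
\tilde t=Z_n/(2\kappa)+o_p(1), \tag{B5}
$$
and (2) follows from (B1). Finally, $|\tilde t|<R_n$ with probability tending to one. On that event $\tilde t$ is an interior maximum of $Q(\cdot,\tilde a)$, so $\nabla_tQ(\tilde t,\tilde a)=0$ and both equations in (1) hold. $\blacksquare$

**Proof of Theorem 1(b).** Now $\max|x_i|=o_p(b^{1/2})$, so with probability tending to one $w_i=x_i$ for all $i$.

Apply the Lemma to each coordinate of $\nabla_t\xi_i$. It is zero at $\theta=0$. Its gradient vanishes off the same event as in (i) and is bounded by $m_i=C|w_i|(\delta+|w_i|/b)$, where
$$
\max m_i\le C\big(\delta^2+b^{-2}\max|z_i|^2\big)\to_p0,\qquad
b\sum m_i^2\le C\Big(\delta^2\sum|z_i|^2+b^{-3}\sum|z_i|^4\Big)\to_p0 .
$$
The conditional means are given by (A5). Hence, uniformly in $|t|\le R$ and $|a-a_0|\le\delta b$,
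$$
\nabla_tQ(t,a)=Z_n-2\kappa t+o_p(1). \tag{B6}
$$
Since $R$ is arbitrary, (B4) and (B6) show that any sequence of solutions with local parameter $O_p(1)$ satisfies (B5). $\blacksquare$

**Proof of Theorem 2.** Normalize each $\psi_j$ to have integral one, and let $h_j$ be the corresponding function in (A2). Representation (B5) holds for each $j$ with the same $w_i$. For $b<a_0$,
$$
Eh_j(u,a_0)h_m(u,a_0)=2b\int\psi_j(v)\psi_m(v)f(a_0+bv)\,dv .
$$
The martingale central limit theorem for the stacked vectors $Z_n$ gives the result. $\blacksquare$

## Appendix C. The counterexamples

**Proof of Theorem 3(a).** Here every $x_i$ equals $x=(nb)^{-1/2}$, and
$$
b\le x\to0,\qquad nx\to\infty,\qquad b(nx)^{1/2}=(nb^3)^{1/4}\le1 .
$$
Let $\nu(v)=\sum_i(1\{u_i\le v\}-G(v))$ and
$$
B_n^\pm(y)=(nx)^{-1/2}\big[\nu(\pm a_0+xy)-\nu(\pm a_0)\big].
$$
Because $x\to0$ and $nx\to\infty$, each of these local empirical processes converges weakly, in the uniform norm on compact intervals, to a two-sided Brownian motion with variance $f(a_0)|y|$ (van der Vaart, 1998, Theorem 19.28 and Example 19.29).

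Let $|a-a_0|\le b$ and $|t|\le r$, with $r\ge1$ fixed. By (A4), $Q(t,a)-Q(0,a)$ has mean $-(\kappa+o(1))t^2$. Its centred part is
$$
M(t,a)=b\int\big[\nu(a+bv+xt)-\nu(a+bv)-\nu(-a+bv+xt)+\nu(-a+bv)\big]\psi(v)\,dv .
$$
The first two arguments of $\nu$ lie within $3rx$ of $a_0$, and the last two within $3rx$ of $-a_0$. Hence
$$
|M(t,a)|\le4\max_\pm\sup_{|y|\le3r}|B_n^\pm(y)|. \tag{C1}
$$
In particular $Q(t,a)-Q(0,a)=O_p(1)$ uniformly, so (B3) holds with $\delta=1$. Its first term still dominates, because $nb^2\to\infty$. Thus (B4) holds with $\delta=1$.

Let $A_n(r,R)$ be the event that $Q(t,a)\ge Q(0,a)$ for some $r<|t|\le R$ and $|a-a_0|\le b$. For large $n$, the event $A_n(r,2r)$ forces $M(t,a)\ge\kappa r^2/2$ at such a point. By (C1) and the reflection principle,
$$
\limsup_nP(A_n(r,2r))\le Ce^{-cr^3}.
$$
Summing over the shells $2^jr<|t|\le2^{j+1}r$ gives $\limsup_nP(A_n(r,R))\le Ce^{-cr^3}$, with constants that depend on neither $r\ge1$ nor $R$.

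By a diagonal argument, (B4) and this bound for all integers $r\ge1$ persist when $R=R_n\to\infty$ slowly enough. By (A1), $Q(\tilde t,\tilde a)\ge Q(0,\tilde a)$, which gives the stated tail bound. So $\tilde t=O_p(1)$, and with probability tending to one it is an interior maximum of $Q(\cdot,\tilde a)$ and (1) holds. A non-degenerate normal law violates the tail bound for large $r$. $\blacksquare$

**Proof of Theorem 3(b).** We place half of the information in a few observations that the smoothed equations ignore. Let $n_1=2$, $n_{j+1}=2^{n_j}$, and
$$
X_i=(n_j/j)^{1/2}\ \text{ if }n_j-j<i\le n_j\text{ for some }j,\qquad X_i=1\ \text{ otherwise}.
$$
Then $V_n^2\ge n$ and $X_i^2/i\to0$, so Assumption 2 holds with $\mathcal F_i=\sigma(u_1,\dots,u_i)$.

Take $n=n_j\to\infty$. Both $j$ and $\sum_{l<j}n_l$ are $O(\log n)$. Hence $V_n^2\sim2n$ and
$$
\sum_{i\le n-j}z_i^2\to\tfrac12,\qquad\max_{i\le n-j}z_i^2=O(n^{-1}\log n)=o(b^3).
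$$
Let $Q^\circ$ be $Q$ with the last $j$ of the $x_i$ replaced by zero. The modified array meets all the conditions of Theorem 1(b), except that the limit in Assumption 2(d) is $\frac12$. This only halves the drift and the variance in the proofs of (B1), (B2) and (B6). So, uniformly in $|t|\le R$ and $|a-a_0|\le\delta b$, we have $Q^\circ(t,a)-Q^\circ(0,a)=O_p(1)$ and
$$
\partial_tQ^\circ(t,a)=Z_n^\circ-\kappa t+o_p(1),\qquad Z_n^\circ/\kappa\Rightarrow N(0,2\sigma^2). \tag{C2}
$$
Since $|Q-Q^\circ|\le jb\to0$, statements (B3) and (B4) hold for $Q$ itself.

The last $j$ of the $x_i$ equal $(1+o(1))(2jb)^{-1/2}$, which exceeds a positive power of $n$. The largest of the corresponding $|u_i|$ is $O_p(\log n)$. So for each $\varepsilon>0$, with probability tending to one, none of these $j$ residuals is within $b$ of $\pm a$ for any $|t|\ge\varepsilon$ and $|a-a_0|\le b$. On that region $\partial_tQ=\partial_tQ^\circ$.

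Suppose that $(t_n,a_n)$ solves (1) with probability tending to one and that $t_n\Rightarrow N(0,\sigma^2)$. The limiting probability of $\varepsilon\le|t_n|\le R$ can be made arbitrarily close to one. Therefore (B4) and (C2) give $t_n-Z_n^\circ/\kappa\to_p0$ along $n=n_j$. Hence $t_n\Rightarrow N(0,2\sigma^2)$ along that subsequence, a contradiction. $\blacksquare$
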